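\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Public Feedback Replaces Secret Coordination in Gaussian Sensor Networks with an Adversarial Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is observed in noise by $M$ transmitter sensors and $K$ captured sensors, which share a coherent Gaussian multiple access channel. The known optimal defense needs coordination, that is, a secret common to all transmitters and the receiver. This paper shows that public feedback of vanishing rate can replace that secret. We assume that each sensor has private coins and a hard energy limit per frame, and that the adversaries hear the feedback but can neither alter it nor listen to the multiple access channel. For identical sensors with no initial secret, the minimax distortion over many long frames equals the fully coordinated optimum if $K<M$, and the source variance if $K\ge M$. One frame suffices when $M^2-K^2$ is at least the inverse of the per-sensor signal-to-noise ratio. If a single transmitter shares a key with the receiver, the coordinated optimum is attained for every $K$. For unequal sensors, the distortion of any sign-randomized linear scheme is attained without keys, over many frames, whenever the transmitters have the larger total amplitude. The converse rests on an extension of Witsenhausen's lemma to encoders that share arbitrary zero-rate side information. We then close the loop around an unstable scalar plant with bounded disturbances and sensing errors, with the plant as the only feedback path. For identical sensors without keys, stabilization in probability is possible exactly when $K<M$ and, apart from the boundary case, the growth rate of the plant is below the capacity of the channel with the adversaries replaced by white noise.
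\end{abstract}

\section{Introduction}

In many cyber-physical systems, sensors report to a controller over a shared wireless channel. A captured sensor can then do more than lie, because its signal is added to those of the other sensors and it observes the very quantity that they are sending.

Akyol, Rose, Ba\c{s}ar and Langbort \cite{source}, following \cite{isit}, modeled this as a zero-sum game on the Gaussian sensor network of Gastpar \cite{gastpar}. They identified \emph{coordination} as the decisive resource. If all transmitters and the receiver share a secret sequence of signs, the adversaries can do no more harm than white noise. Without such a secret, they can cancel part of the signal, as in other correlated jamming games \cite{basarwu,shafiee}. This leaves open where the secret comes from. A common key installed before deployment is also stored in the captured sensors. On the other hand, the architecture that motivates \cite{source} has a resource that the game omits: the controller acts on the plant, and every sensor sees the result. This return path is public. We ask whether it can create coordination in a network that starts with no secret.

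For a single transmitter, much is known about removing shared randomness from jammed channels: by sending a short key ahead of the data \cite{ahlswede78,sarwate}, by deterministic coding when the transmitter is the stronger party \cite{csiszar}, by list decoding \cite{langberg,zhang}, or by feedback \cite{ahlswedecai}. A sensor network poses a further difficulty. Its coherent gain requires the \emph{same} key at all transmitters, while the adversaries can overpower and impersonate each transmitter separately. If a captured sensor imitates a transmitter, the receiver cannot tell the copy from the original. Giving the key to both discloses it, and giving it to neither loses a sensor. Jamming-resistant key establishment \cite{strasser} avoids this problem through certificates and computational assumptions, which we do not use.

We work with hard energy limits per frame, private coins, and adversaries that cannot listen to the multiple access channel or alter the feedback. For identical sensors and zero-rate feedback, Theorem \ref{sym} gives the exact value of the game over many long frames. It is the coordinated optimum of \cite{source} if the transmitters are a majority, and the source variance otherwise. A key at one transmitter removes the need for a majority. Theorem \ref{ach} gives the underlying protocol for unequal sensors, and Theorem \ref{conv} gives the converse. Theorem \ref{loop} finds, up to the boundary, which unstable scalar plants with bounded noises can be stabilized in probability when the plant itself carries the feedback.

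The protocol does not try to find out who is genuine. The receiver gives a key to a tentative committee and keeps that committee as long as it performs well, which the sensors check against their own observations. Disputes are settled by a contest of coherent amplitude, which costs the adversaries at least as much as it gains them. Several ingredients have precedents: resource tests against false identities \cite{douceur,newsome}, elimination of suspects after a dispute \cite{hirt}, and charging the defender's energy to the attacker's \cite{king}. Our contribution is a way to combine them with no asymptotic loss of distortion. The converse also needs a new tool. Witsenhausen's lemma \cite{wits}, on which \cite{source,gastpar,tian} rely, fails after even one bit of feedback, and Lemma \ref{robust} supplies a version that survives.

Section II states the problem. Sections III and IV treat identical and unequal sensors, Section V treats the closed loop, and Section VI discusses the limits of the results.

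\section{Preliminaries}

\subsection{Notation}
Logarithms are natural unless a base is shown. For vectors of length $n$ we use the normalized forms $\ip{x}{y}=\frac1n\sum_i x(i)y(i)$ and $\|x\|^2=\ip{x}{x}$. For a random vector, $\|X\|_2^2=\E\|X\|^2$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$.

\subsection{Problem Formulation}
Sensors $1,\dots,M$ are transmitters and sensors $M+1,\dots,M+K$ are adversaries, with $M,K\ge1$. The observations and the channel output are
\begin{equation}
U_m(i)=\rho_mS(i)+\sqrt{1-\rho_m^2}\,W_m(i),\qquad Y(i)=\sum_{m=1}^{M+K}X_m(i)+Z(i).
\end{equation}
Here $0<\rho_m<1$, the variables $S(i)$ and $W_m(i)$ are standard Gaussian, $Z(i)\sim\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, and all are independent. Channel gains are absorbed into the inputs.

Time is divided into frames of $N$ slots. In each frame, sensor $m$ must satisfy $\|X_m\|\le a_m$, where $a_m>0$, whatever it observes or hears. This hard constraint is customary for jammed channels \cite{csiszar}, whereas \cite{source} constrains expected energy. Put
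\begin{equation}
A=\sum_{m\le M}a_m,\qquad B=\sum_{m>M}a_m,\qquad a=\min_{m\le M}a_m,\qquad \nu=B^2+\sigma^2 .
\end{equation}

\textbf{Game model:} The transmitters and the receiver commit to a public design spanning $k$ frames. Each has private coins. After any slot, the receiver may broadcast a message, which all $M+K$ sensors hear correctly. The feedback has \emph{zero rate} if the whole transcript $F$ takes $e^{o(N)}$ possible values. A transmitter's input depends on its observations, its coins and the past feedback. An adversary's input depends on its observations, the past feedback and randomness common to the adversaries. No sensor observes $Y$ or another sensor's input.

Unless stated otherwise, there are no shared secrets. We call a transmitter \emph{keyed} if it shares a private random string with the receiver. The value of the game is
\begin{equation}
J_k=\inf\ \limsup_{N\to\infty}\ \sup_{\text{adversaries}}\E\|S-\hat S\|^2,
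\end{equation}
where the infimum is over sequences of designs with zero-rate feedback.

Our upper bounds hold against a stronger opponent, called the \emph{jammer}. It knows the source exactly, hears the feedback, and chooses the sum $\Xi$ of the adversarial inputs subject only to $\|\Xi\|\le B$ in each frame.

For coefficients $c=(c_1,\dots,c_M)$, define
\begin{equation}
b(c)=\sum_{m\le M}\rho_mc_m,\qquad \Pi(c)=b(c)^2+\sum_{m\le M}(1-\rho_m^2)c_m^2,\qquad D(c)=1-\frac{b(c)^2}{\Pi(c)+\nu}.
\end{equation}
Thus $D(c)$ is the distortion of the scheme $X_m(i)=\gamma(i)c_mU_m(i)$ with ideal secret signs $\gamma(i)$, against noise of total power $\nu$.

\section{The Symmetric Scenario}

\begin{assumption}\label{a1}
All $M+K$ sensors have $\rho_m=\rho$ and $a_m=1$.
\end{assumption}

The received signal-to-noise ratio of one sensor is then $1/\sigma^2$. In this normalization, the value under ideal coordination and without feedback \cite[Theorem 1]{source} is
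\begin{equation}
J_C=D(1,\dots,1)=\frac{M(1-\rho^2)+K^2+\sigma^2}{M^2\rho^2+M(1-\rho^2)+K^2+\sigma^2}.
\end{equation}

\begin{theorem}\label{sym}
Under Assumption \ref{a1}:
\begin{enumerate}
\item[(a)] If $K<M$, then $\lim_{k\to\infty}J_k=J_C$. If $M^2\ge K^2+\sigma^2$, then $J_k=J_C$ for every $k\ge1$.
\item[(b)] If $K\ge M$ and there are no shared secrets, then $J_k=1$ for every $k$, even with unlimited feedback.
\item[(c)] If one transmitter is keyed, then $J_k=J_C$ for all $k$, $M$ and $K$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Parts (a) and (c) follow from Theorems \ref{ach} and \ref{conv} below, with $A=M$, $B=K$ and $c_m=1$.

Part (b) is a symmetrization argument. For $m\le M$, let adversary $M+m$ run the encoder of transmitter $m$ on $-U_{M+m}$, with its own coins. The other adversaries stay silent. Consider the map that replaces $(S,W_m,W_{M+m})$ by $(-S,-W_{M+m},-W_m)$ and exchanges the coins within each pair. It preserves the joint law and exchanges the two copies of each encoder. By induction on time, it leaves $Y$ and the feedback unchanged. Hence $S$ has conditional mean zero given everything the receiver knows, and the least distortion is $1$.
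\end{IEEEproof}

\begin{remark}
If $\sigma^2\le M+K$, then $K<M$ implies $M^2\ge K^2+\sigma^2$. In this range Theorem \ref{sym} also determines the single-frame value for every pair $(M,K)$.
\end{remark}

The feedback cannot be omitted. This follows from the cancel-and-add-noise attack of \cite{basarwu,shafiee}.

\begin{proposition}[Value of Feedback]\label{nofb}
Under Assumption \ref{a1}, with neither feedback nor shared secrets, the value for every $k$ is at least
\[
\frac{\sigma^2+K^2-t^2}{\sigma^2+K^2-t^2+\rho^2(M-t)^2+M+t^2/K}\qquad\text{for every }0\le t<K .
\]
\end{proposition}

\begin{IEEEproof}
Let $\bar g$ be the average of the encoders over the transmitters and their coins, so that $\|\bar g\|\le1$ in each frame. Let adversary $m$ send $(\theta-t\bar g(U_m))/K$, where $\theta$ is common white Gaussian noise of variance $v<K^2-t^2$. Write $Y=X+\theta+Z$.

Then $\E[X|S]=(M-t)\E[\bar g(U_1)|S]$, whose variance per slot is at most $\rho^2(M-t)^2$ by Witsenhausen's lemma \cite{wits}. The terms of $X$ are independent given $S$, so its average conditional variance is at most $M+t^2/K$. The Gaussian capacity and rate-distortion bounds give the claim with $v$ in place of $K^2-t^2$.

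An adversary exceeds its energy limit with probability $o(1)$, and we let it stay silent in that event. This changes the least distortion by $o(1)$: projecting $\hat S$ onto $\{\|x\|\le2\}$ costs $o(1)$ and makes the loss uniformly integrable. Finally, let $v\uparrow K^2-t^2$.
\end{IEEEproof}

For example, take $M=100$, $K=90$, $\rho^2=0.9$, $\sigma^2=1$ and $t=81$. Without feedback the value exceeds $0.75$. With zero-rate feedback it is $J_C<0.475$.

\section{The Asymmetric Scenario}

\subsection{Achievability}
Call $s\in\mathbb R^N$ \emph{regular} if $\max_is(i)^2\le4\log N$ and $\max_j|\sum_{i\le j}(s(i)^2-1)|\le N^{2/3}$. A standard Gaussian vector is regular with probability $1-o(1)$. We prove a guarantee for individual regular sequences, and allow $\rho_m=1$, because Section V needs both.

\begin{theorem}\label{ach}
Let $0<\rho_m\le1$ and $0<c_m\le a_m$. Suppose that $A>B$ or that some transmitter is keyed. Put $k_0=0$ if $A^2\ge\nu$ or some transmitter is keyed, and $k_0=1+(1+\lceil16B^2/a^2\rceil)^M$ otherwise.

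For every $k\ge1$, $\varepsilon>0$ and all large $N$, there is a design with $k_0$ preparatory frames, $k$ data frames and $O(\log^3N)$ feedback bits that has the following property. Let the source in each data frame be a regular sequence $s$, which the jammer may choose at the start of that frame after seeing all earlier estimates. Then, with probability at least $1-\varepsilon$, every data frame satisfies
\[
\|s-\hat s\|^2\le D(c)+\varepsilon .
\]
Consequently, $J_k\le D(c)+k_0/k$ for every $k$.
\end{theorem}

\begin{IEEEproof}
Steps 1--6 treat $k=1$ and $k_0=0$. By continuity of $D$, we may assume $c_m^2\le\vartheta a_m^2$ for some $\vartheta<1$. Write $b=b(c)$ and $\Pi=\Pi(c)$. Fix a small $\delta\le1/4$ and set
\[
\ell=\lceil16B^2/(a^2\delta)\rceil,\qquad \Gamma=(\ell+1)^M,\qquad R=\lceil\Gamma/\delta^3\rceil,\qquad \eta=\delta/R .
\]
A large integer $Q$ is chosen next, and $N\to\infty$ last. Constants in $O(\delta)$ depend only on the network and $c$. Terms $o(1)$ are uniform over $s$ and the jammer.

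The frame consists of an enrollment phase and $R$ rounds. Each round has a data block of $n$ slots, with $n$ a multiple of $Q$, followed by slots reserved for polls. Enrollment and poll slots are called \emph{signalling slots}. Their number does not depend on $N$, so $nR/N\to1$. Samples outside the data blocks are estimated by zero. No feedback is sent inside the enrollment phase, a data block or a poll.

\emph{Step 1: Enrollment and polls.} A \emph{string} consists of a tag in $\{1,\dots,Q\}$ and a binary pad. The pad is long enough for all secret messages below, whose total length does not depend on $N$. Each index $m\le M$ is assigned one slot for every possible string. Transmitter $m$ draws a uniform string and sends $a\sqrt{\delta N}$ in the corresponding slot.

For each $m$, the receiver lists the strings whose output is at least $a\sqrt{\delta N}/2$. These are the \emph{candidates} for index $m$. It announces their tags in sorted order, and each transmitter recognizes its own candidate by the tag. That candidate is \emph{genuine}. A keyed transmitter skips enrollment: it is the only candidate for its index, and its key is its pad.

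A \emph{committee} contains one candidate for each index. Let $\mathcal H$ be the committee of genuine candidates. The receiver keeps a family $\mathcal F$, which initially contains all committees. To send a \emph{secret} to a set of candidates, it broadcasts, for each of them, the modulo-2 sum of the secret and an unused segment of that candidate's pad.

A \emph{poll} of a set $\mathcal C$, either one candidate or a committee, occupies $Q$ slots. The receiver picks one of these uniformly and sends its position secretly to $\mathcal C$. A genuine member with index $m$ answers yes by sending $a_m\sqrt{\eta N}$ in that slot, and no by silence. Let $a_{\mathcal C}$ be the sum of the $a_m$ over the indices in $\mathcal C$. The outcome is yes if the output in that slot is at least $(1-\delta)a_{\mathcal C}\sqrt{\eta N}$.

\emph{Step 2: The rounds.} Put
\[
\zeta=\frac b{\Pi+\nu},\qquad d(y)=1-2\zeta b+\zeta^2(\Pi+\nu y),
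\]
so that $d(1)=D(c)$. Start with power factor $p_1=1$. In round $j$, norms and inner products refer to the data block of that round.

\begin{enumerate}
\item \emph{Data.} The receiver names a committee $\mathcal C\in\mathcal F$ and secretly sends it $Q$ uniform signs. These define $\gamma(i)$, which is constant on each of $Q$ equal parts of the block. Let $\chi_m=1$ if the genuine candidate for $m$ is in $\mathcal C$, and $\chi_m=0$ otherwise. Transmitter $m$ sends $\chi_m\sqrt{p_j}\,c_m\gamma(i)U_m(i)$. The receiver forms $\tilde Y(i)=\gamma(i)Y(i)/\sqrt{p_j}$.

\item \emph{Audit.} The receiver broadcasts $\lceil\log^2N\rceil$ independent uniform positions in the block, with the values of $\tilde Y$ there to precision $1/N$. Transmitter $m$ averages $\tilde Y(i)U_m(i)$ over these positions, subtracts $\chi_mc_m(1-\rho_m^2)$ and divides by $\rho_m$. Call the result $g_m$. The transmitter \emph{approves} if $|g_m-b|\le2\delta$, and \emph{objects} if $|g_m-b|>4\delta$. Every candidate is polled separately on both questions.

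\item \emph{Decision.} If some member of $\mathcal C$ does not approve, the receiver deletes $\mathcal C$ from $\mathcal F$. Otherwise, if all members of some $\mathcal C'\in\mathcal F$ object, it holds a \emph{contest} with one such $\mathcal C'$. It polls both committees repeatedly, with genuine members always answering yes, until a repetition gives an outcome no. It deletes each committee with that outcome. If neither case applies, the round is \emph{accepted}.

\item \emph{Estimate and power update.} In an accepted round, $y_j$ is the least nonnegative multiple of $\delta$ with $\|\tilde Y\|^2\le\Pi+\nu y_j$. In other rounds $y_j=0$. The estimate is $\zeta\tilde Y$ if the round is accepted and $d(y_j)\le1$, and zero otherwise. The receiver announces $y_j$, and
\begin{equation}\label{update}
p_{j+1}=(1-\delta+\delta y_j)\,p_j .
\end{equation}
\end{enumerate}

The receiver aborts and outputs zero if a list has more than $\ell+1$ entries, if $\mathcal F$ is empty, if a contest needs more than $5/\eta$ repetitions, or if a number to be announced exceeds $N$ in magnitude. Thus the number of polls is bounded independently of $Q$ and $N$, and the feedback has $O(\log^3N)$ bits. Also, $\|\hat s\|^2\le2\zeta b\le2$ always.

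A transmitter stays silent if sending would exceed its energy limit. We analyze the protocol without this rule, and show in Step 5 that the rule is not triggered on the good event.

\emph{Step 3: The good event.} With probability $1-o(1)$, $|Z(i)|\le\log N$ in all signalling slots.

The jammer can have $|\Xi(i)|\ge a\sqrt{\delta N}/4$ in at most $\ell$ enrollment slots, and it chooses them independently of the transmitters' strings. With probability at least $1-\ell/Q$, none of these slots carries the tag drawn by the transmitter to which it is assigned. Then each genuine string is listed, its tag is unique in its list, and there are at most $\Gamma$ committees.

This event, the other candidates and the announced tags are determined by the genuine tags, $\Xi$ and $Z$. The genuine pads therefore remain uniform and independent of all of them. It follows that a secret sent only to genuine candidates is independent of the jammer's signal in the poll or block where it is used.

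The jammer can have $|\Xi(i)|\ge\delta a\sqrt{\eta N}/2$ in at most $4B^2/(\delta^2a^2\eta)$ slots. A union bound over the polls shows that the following statements hold, except with probability $C/Q+o(1)$, where $C$ does not depend on $Q$.
\begin{enumerate}
\item[(P1)] Every poll of a genuine candidate or of $\mathcal H$ has the intended outcome.
\item[(P2)] If a committee with no genuine member has outcome yes, the jammer has spent energy at least $(1-2\delta)^2A^2\eta N$ in that poll.
\end{enumerate}

Now consider a data block. Let $\tilde\Xi=\gamma\Xi/\sqrt{p_j}$ and $b'=\sum_m\chi_mc_m\rho_m$. Then
\[
\tilde Y=b's+\tilde\Xi+\sum_{m\le M}\chi_mc_m\sqrt{1-\rho_m^2}\,W_m+\gamma Z/\sqrt{p_j}.
\]
Since $p_j\ge(1-\delta)^R$, the norm $\|\tilde\Xi\|$ is bounded independently of $Q$ and $N$. The noises $W_m$ and $Z$ of the block are independent of $(\mathcal C,p_j,\gamma,\Xi)$. Regularity gives $\|s\|^2=1+o(1)$ on the block and on each of its $Q$ parts.

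Put $g=\ip{\tilde Y}{s}$, $\kappa=\ip{\tilde\Xi}{s}$ and $E_j=\|\Xi\|^2$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\|U_m\|^2=1+o(1)$ and
\begin{align}
g&=b'+\kappa+o(1),\label{gain}\\
\ip{\tilde Y}{U_m}&=\rho_mg+\chi_mc_m(1-\rho_m^2)+o(1),\label{corr}\\
\|\tilde Y\|^2&=g^2-\kappa^2+\sum_m\chi_mc_m^2(1-\rho_m^2)+\frac{E_j+\sigma^2}{p_j}+o(1).\label{energy}
\end{align}
The sample average in the audit has conditional variance at most $\|\tilde Y\|^2\max_iU_m(i)^2/\log^2N$, which tends to zero in probability. Hence, by (\ref{corr}), with probability $1-o(1)$,
\begin{equation}\label{audit}
|g_m-g|\le\delta\qquad\text{for all }m\le M .
\end{equation}
If $\mathcal C=\mathcal H$, then $b'=b$ and the signs are independent of $\Xi$. Applying the Cauchy--Schwarz inequality on each part bounds the conditional second moment of $\kappa$ by $2\|\tilde\Xi\|^2/Q$. So, by (\ref{gain}), except with probability $C/Q+o(1)$ for a larger $C$,
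\begin{equation}\label{honest}
|g-b|\le\delta\qquad\text{in every round with }\mathcal C=\mathcal H .
\end{equation}
Choose $Q$ so that all statements of this step hold together with probability at least $1-\delta$ for large $N$. We now work on this event.

\emph{Step 4: Consequences of the audit.} By (\ref{audit}), (\ref{honest}) and (P1), all members of $\mathcal H$ approve when $\mathcal C=\mathcal H$, and $\mathcal H$ never loses a contest. Thus $\mathcal H$ is never deleted. Every round that is not accepted deletes a committee, so there are at most $\Gamma\le\delta R$ such rounds.

In an accepted round, some member of $\mathcal H$ does not object, so $|g-b|\le5\delta$. By (\ref{energy}), $\|\tilde Y\|^2\le\Pi+(E_j+\sigma^2)/p_j+O(\delta)$. Therefore
\begin{equation}\label{charge}
p_jy_j\le\frac{E_j+\sigma^2}{\nu}+O(\delta)\,p_j .
\end{equation}
This holds even if the jammer knows the signs. It also holds in the other rounds, where $y_j=0$.

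By (\ref{audit}), if one transmitter approves then none objects. Hence \emph{in every contest, one of the two committees has no genuine member}. In particular, no contest occurs if every committee has a genuine member, as in the keyed case.

Otherwise $A^2\ge\nu$. By (P2), every repetition of a contest except the last costs the jammer at least $(1-2\delta)^2A^2\eta N$. A contest thus has at most $1+4/\eta$ repetitions. Each repetition costs transmitter $m$ at most $a_m^2\eta N$, since it belongs to at most one of the two committees. As $\|\tilde Y\|$ is bounded, none of the abort conditions occurs.

\emph{Step 5: Energy.} Let $E_{\rm d}=\frac1R\sum_jE_j$, and let $NE_{\rm c}$ be the jammer's energy in contests. Then $E_{\rm d}+E_{\rm c}\le B^2+o(1)$. Summing (\ref{update}) gives
\[
\frac{p_{R+1}}\delta+\sum_{j=1}^Rp_j=\frac1\delta+\sum_{j=1}^Rp_jy_j .
\]
With (\ref{charge}) and $R\ge\delta^{-3}$, this yields, for small $\delta$,
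\begin{equation}\label{power}
\frac1R\sum_{j=1}^Rp_j\le\frac{\sigma^2+E_{\rm d}}\nu+O(\delta),\qquad p_{R+1}\le R .
\end{equation}
Enrollment, individual polls and the last repetitions of contests use at most a fraction $\delta+(2R+\Gamma)\eta\le4\delta$ of a transmitter's budget $a_m^2N$. The total fraction used is therefore at most
\[
\vartheta\,\frac{\sigma^2+E_{\rm d}}\nu+\frac{E_{\rm c}}{(1-2\delta)^2A^2}+O(\delta)\le\frac{\vartheta\sigma^2+B^2}{\nu}+O(\delta),
\]
because $A^2\ge\nu$ or $E_{\rm c}=0$. This is less than $1$ for small $\delta$.

\emph{Step 6: Distortion.} Let $y^*>1$ solve $d(y^*)=1$, and put $\bar y_j=\min\{y_j,y^*\}$. In an accepted round,
\[
\|s-\zeta\tilde Y\|^2=1-2\zeta g+\zeta^2\|\tilde Y\|^2+o(1)\le d(y_j)+O(\delta),
\]
so the distortion of that block is at most $d(\bar y_j)+O(\delta)$. By (\ref{update}), (\ref{power}) and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
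\[
\log R\ge\log p_{R+1}\ge\sum_j\log\big(1+\delta(\bar y_j-1)\big)\ge\delta\sum_j(\bar y_j-1)-R(\delta y^*)^2 .
\]
Hence $\frac1R\sum_j\bar y_j\le1+O(\delta)$. The function $d$ is affine, increasing and nonnegative on $[0,\infty)$, and the rounds that are not accepted contribute $O(\delta)$. The distortion of the frame is thus at most $d(1)+O(\delta)$, as required.

\emph{Step 7: Several frames.} If $k_0=0$, repeat the protocol in each frame, with $\delta$ small enough for a union bound.

If $k_0>0$, take $\delta$ with $(1-2\delta)A>B$. In the first frame, run enrollment with $\delta$ replaced by $1$ and with pads long enough for all frames. This gives at most $k_0-1\le\Gamma$ committees. Poll each of them in a frame of its own, with $\eta$ replaced by $1$ and genuine members answering yes, and delete those with outcome no. By (P1) and (P2), $\mathcal H$ survives and every survivor has a genuine member. Run the rounds of each data frame from this family. No contests occur, so Steps 3--6 do not need $A^2\ge\nu$. These steps apply frame by frame, because unused genuine pad segments and new noises are independent of the past.

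For the Gaussian source, estimate the preparatory frames by zero. Since $\|\hat s\|^2\le2$, the failure event and the irregular sequences add $O(\varepsilon)+o(1)$ to the expected distortion. Using $k-k_0$ data frames gives $J_k\le D(c)+k_0/k$ for $k>k_0$, and this bound is trivial for $k\le k_0$.
\end{IEEEproof}

\begin{remark}
Step 5 explains the condition $A^2\ge\nu$. A unit of jamming power in the data blocks makes each transmitter spend a fraction $1/\nu$ of its budget. The same unit spent on contests makes it spend $1/A^2$, which is no more.
\end{remark}

\subsection{Converse}

\begin{theorem}\label{conv}
Let $0<\rho_m<1$, let $\tau$ be the variance of $T(i)=\E[S(i)|U_1(i),\dots,U_M(i)]$, and let $\Pi_a=\Pi(a_1,\dots,a_M)$. Even if the transmitters and the receiver share unlimited secrets, for every $k$,
\[
J_k\ge1-\frac{\tau\,\Pi_a}{\Pi_a+\nu}.
\]
If $a_m$ is proportional to $\rho_m/(1-\rho_m^2)$ for $m\le M$, the right side equals $D(a_1,\dots,a_M)$.
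\end{theorem}

Without feedback, this bound and its matching condition are known \cite{gastpar,tian}. What is new is that zero-rate feedback cannot improve on it.

\begin{IEEEproof}
In each frame, let the adversaries draw a fresh $\theta$ uniformly from the ball $\|\theta\|\le1$ and send $a_m\theta$. Put $Z'=B\theta+Z$ and $n=kN$. Then $\|Z'\|_2^2\le\nu$. The volume of the ball and the entropy power inequality give
\begin{equation}\label{ball}
h(Z')\ge\frac n2\log(2\pi e\nu)-o(n).
\end{equation}
Against this attack, we may fix all coins and secrets at values that do not increase the distortion. Then $X_m$ is a function of $(U_m,F)$, and $H(F)=o(n)$.

Let $U=(U_1,\dots,U_M)$. Since $Z'$ is independent of $U$,
\begin{equation}\label{cond}
h(Z'|U,F)\ge h(Z')-H(F)\ge\frac n2\log(2\pi e\nu)-o(n).
\end{equation}
By the Gaussian maximum entropy bound, $\|Z'-\E[Z'|U,F]\|_2^2\ge\nu-o(1)$. Hence $\|\E[Z'|U,F]\|_2=o(1)$.

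Fix $\delta>0$, and take $G=(G_1,\dots,G_M)$ and $\tilde X_m$ from Lemma \ref{robust} in Appendix A. The lemma gives $\|\sum_m\tilde X_m\|_2^2\le\Pi_a+o(1)$. We have just shown that the correlation of $\sum_m\tilde X_m$ with $Z'$ is $o(1)$. Moreover, $Y$ differs from $\sum_m\tilde X_m+Z'$ by a function of $(F,G)$. Therefore
\[
h(Y|F,G)\le\frac n2\log\big(2\pi e(\Pi_a+\nu)\big)+o(n).
\]
Also $h(Y|U,F,G)=h(Z'|U,F)$ and $I(U;F,G)\le H(F)+M\delta n$. With (\ref{cond}),
\[
\frac1nI(U;Y)\le\frac12\log\Big(1+\frac{\Pi_a}\nu\Big)+M\delta+o(1).
\]
Finally, $S-T$ is independent of $(U,Y)$. The rate-distortion bound for $T$ gives
\[
\E\|S-\hat S\|^2\ge1-\tau+\tau e^{-2I(U;Y)/n}.
\]
Let $N\to\infty$ and then $\delta\to0$. Under the proportionality condition, $\sum_ma_mU_m$ is a multiple of $T$, so $b(a_1,\dots,a_M)^2=\tau\Pi_a$.
\end{IEEEproof}

\section{The Closed-Loop Scenario}

We now remove the broadcast link and let the receiver control a plant:
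\begin{equation}
S(i+1)=\lambda S(i)+u(i)+V(i),\qquad U_m(i)=S(i)+W_m(i),\qquad|\lambda|>1 .
\end{equation}
The initial state is uniform on $[-1,1]$. The disturbances $V(i)$ and the identically distributed errors $W_m(i)$ lie in $[-1,1]$. All these variables are independent of one another and of the channel noise. The channel and the energy limits are as before. Sensors act causally on their observations, and $u(i)$ may depend on $Y$ up to time $i$. The plant is \emph{stabilizable} if, for every sufficiently large frame length $N$, some design satisfies
\[
\lim_{z\to\infty}\ \sup_{\text{adversaries}}\ \sup_i\ \Prob(|S(i)|>z)=0 .
\]

\begin{theorem}\label{loop}
In this model:
\begin{enumerate}
\item[(a)] If $A>B$ or some transmitter is keyed, the plant is stabilizable whenever $\lambda^2<1+A^2/\nu$. This holds even against a jammer that observes the state exactly.
\item[(b)] If $\lambda^2>1+A^2/\nu$, the plant is not stabilizable, even with unlimited shared secrets.
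\item[(c)] If all $a_m=1$, $K\ge M$ and there are no shared secrets, no plant with $|\lambda|>1$ is stabilizable.
\end{enumerate}
\end{theorem}

For identical sensors without keys, the criterion is thus $K<M$ together with $\lambda^2<1+M^2/(K^2+\sigma^2)$, apart from the case of equality. The proof combines Theorem \ref{ach} with three known devices: signalling through the plant \cite{sahai}, a zooming quantizer \cite{brockett}, and the information bound for stabilization \cite{tatikonda}.

\begin{IEEEproof}
(a) \emph{Feedback.} Every sensor can compute $U_m(i+1)-\lambda U_m(i)$, which is within $2+|\lambda|$ of $u(i)$. By choosing $u(i)$ as an integer multiple of $5+2|\lambda|$, the receiver can broadcast any message from a finite set in one slot, without error.

\emph{Sending a common label.} Choose $D'$ and $r$ with
\[
D'>\frac\nu{A^2+\nu},\qquad \log|\lambda|<r<\frac12\log\frac1{D'} .
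\]
Lemma \ref{list} in Appendix B gives a constant $L$ and, for each $k$ and large $N$, a code with $\lceil e^{rkN}\rceil$ words. Suppose that all transmitters hold the same label. They use its codeword as the source in $k$ data frames of Theorem \ref{ach}, with $\rho_m=1$ and $c_m=a_m$, so that $D(c)=\nu/(A^2+\nu)$.

With high probability, the codeword is within squared distance $D'$ of the estimate. The receiver announces the list of at most $L$ labels with this property. The transmitters send the position of their label in $\lceil\log_2L\rceil$ further data frames, using $s=\pm(1,\dots,1)$. Since $D'<1$, each estimate determines the sign. The failure probability can be made arbitrarily small, even if the jammer knows the label.

An \emph{epoch} consists of these frames, the $k_0$ preparatory frames before them, and one extra frame at each end. Its length is $T_0=(k+k_0+\lceil\log_2L\rceil+2)N$. Put $\Lambda=|\lambda|^{T_0}$. Choose $\mu\in(0,1)$ with $(1+2\mu)\log|\lambda|<r$, and then $k$ so large that at least $\Lambda^{1+2\mu}$ labels are available. Choose an integer $q$ with $e^{-\mu}+2e^{19}/q<1$. Take $N$ so large that the failure probability is at most $1/q$, that $\Lambda\ge4$, and that $2\Lambda^{1+\mu}+3\le\Lambda^{1+2\mu}$.

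\emph{Control.} Let $S$ be the state at the start of an epoch, and let $\Delta\ge\Delta_0$ be a public range, initially $\Delta_0$. Partition the line into cells of width $\omega=\Delta\Lambda^{-1-\mu}$. The grid is shifted by $j\omega/q$, where the receiver draws $j$ uniformly from $\{0,\dots,q-1\}$ and announces it. Cells that meet $[-\Delta,\Delta]$ have distinct labels, and all other cells have the label ``overflow''.

Each transmitter takes the label of its observation of $S$. If $\Delta_0>2q\Lambda^{1+\mu}$, at most one shift puts a cell boundary in $[S-1,S+1]$. Hence, given any past, the receiver obtains the label of $S$ with probability at least $1-2/q$. Call this a success.

If the receiver decodes a cell with center $x$, it applies $u=-\lambda^{T_0}x$ in the last slot and sets $\Delta^+=\max\{\Delta_0,\Lambda^{-\mu}\Delta\}$. Otherwise it applies no correction and sets $\Delta^+=\Lambda^3\Delta$. It announces which update it made at the start of the next epoch. Signalling and disturbances move the state by at most a constant $C_0$ during an epoch, and $C_0$ does not depend on $\Delta_0$. Take $\Delta_0\ge2C_0\Lambda^\mu$ as well, and define
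\[
\Phi=\log_\Lambda\frac\Delta{\Delta_0}+4\Big(1+\log_\Lambda\frac{|S|}\Delta\Big)\mathbf 1\{|S|>\Delta\}.
\]
With a plus sign denoting values at the next epoch, we have three bounds.
\begin{itemize}
\item After a success with a cell label, $|S^+|\le\Lambda\omega/2+C_0\le\Delta^+$, so $\Phi^+\le\max\{\Phi-\mu,0\}$.
\item After a success with overflow, $|S|>\Delta$ and $|S^+|\le\Lambda^2|S|$. The first term of $\Phi$ rises by $3$ and the second falls by at least $4$, so $\Phi^+\le\Phi-1$.
\item In every case, $|S^+|\le\Lambda^2\max\{|S|,\Delta\}$ and $\Delta/\Lambda\le\Delta^+\le\Lambda^3\Delta$, so $\Phi^+\le\Phi+19$.
\end{itemize}
It follows that $\E e^{\Phi^+}\le(e^{-\mu}+2e^{19}/q)\,\E e^\Phi+1$. Thus $\E e^\Phi$ is bounded over all epochs and all jammers. Since $|S|\le\Delta_0\Lambda^\Phi$, and the state within the epoch is at most $\Lambda|S|+C_0$ in magnitude, Markov's inequality proves (a).

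(b) Use the attack of Theorem \ref{conv} in every frame. Let $\Omega$ collect the disturbances, the sensing errors, and the coins and secrets of the design. Let $Y$ denote the first $i$ outputs, with $i$ a multiple of $N$.

Each sample of $Z'$ is symmetric given the earlier ones, so it is uncorrelated with the current transmitter inputs. Hence $\|Y\|_2^2\le A^2+\nu$. By causality, $h(Y|S(0),\Omega)=h(Z')$. Applying (\ref{ball}) frame by frame gives
\[
I(S(0);Y|\Omega)\le\frac i2\big(\log(1+A^2/\nu)+\epsilon_N\big),
\]
where $\epsilon_N\to0$ as $N\to\infty$. On the other hand, $S(i)-\lambda^iS(0)$ is a function of $(Y,\Omega)$. Conditioning on whether $|S(i)|\le z$ gives
\[
I(S(0);Y|\Omega)\ge\Prob(|S(i)|\le z)\,(i\log|\lambda|-\log z)-\log2 .
\]
For a stabilizing design, let $i\to\infty$, then $z\to\infty$, then $N\to\infty$. We obtain $\lambda^2\le1+A^2/\nu$.

(c) Consider two attacks, indexed by a sign. In attack $\pm$, adversary $M+m$ runs the encoder of transmitter $m$ on $U_{M+m}(i)\pm\lambda^i$, and the remaining adversaries are silent. For $x\in[-1,0]$, compare attack $+$ from $S(0)=x$ with attack $-$ from $S(0)=x+1$. Exchanging the errors and coins within each pair couples these two runs so that their outputs and controls agree. Their states differ by $\lambda^i$. Integrating over $x$ shows that, for every $i$, one of the attacks gives $\Prob(|S(i)|\ge|\lambda|^i/2)\ge1/4$.
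\end{IEEEproof}

\section{Discussion and Conclusion}

In the model studied here, coordination need not be supplied in advance. If the transmitters have the larger total amplitude, a public return path lets them match the distortion of ideally keyed linear transmission and the ideally keyed stabilization threshold. For identical sensors these limits are optimal, and without a majority or a key neither estimation nor stabilization is possible.

Two values remain undetermined. The first is $J_k$ for a fixed number of frames when $K<M$ and $M^2<K^2+\sigma^2$. The second is the value for unequal sensors outside the matching condition, where Theorems \ref{ach} and \ref{conv} leave the familiar gap between linear coding and the cut-set bound.

The protocol uses the hard energy limit on the adversaries, and it uses their inability to overhear the enrollment pulses. We make no claim for expected-energy constraints or for eavesdropping adversaries. The constants are also very large, since the receiver may examine exponentially many committees. Finding a protocol with overhead polynomial in $M$ is a natural next problem.

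\appendices
\section{Witsenhausen's Lemma with Zero-Rate Side Information}

Witsenhausen's lemma \cite{wits} bounds by $\rho_m\rho_l$ the correlation between functions of the vectors $U_m$ and $U_l$. With side information this is false, because two sensors can both send the same function of it. The next lemma restores the bound after removing a part of each input that carries little information. The choice of that part is in the spirit of wringing \cite{ahlswede82} and of low-entropy decompositions of measures \cite{eldan}.

\begin{lemma}\label{robust}
Let $U_1,\dots,U_M$ be the observations of Section II over $n$ slots. Let $F$ be a discrete variable, arbitrarily dependent on them, with $H(F)=o(n)$. Let $X_m\in\mathbb R^n$ be a function of $(U_m,F)$ with $\|X_m\|_2\le a_m$. For every $\delta>0$ there are variables $G_m$, each generated from $(U_m,F)$ with independent randomness, such that $I(U_m;G_m|F)\le\delta n$ and the residuals $\tilde X_m=X_m-\E[X_m|F,G_m]$ satisfy
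\[
\limsup_{n\to\infty}\big|\E\ip{\tilde X_m}{\tilde X_l}\big|\le\rho_m\rho_l\,a_ma_l\qquad(m\ne l).
\]
\end{lemma}

\begin{IEEEproof}
Scale so that all $a_m=1$. For a finite-dimensional random vector $G$ generated from $(U_m,F)$, put
\[
\Psi(G)=\|\E[X_m|F,G]\|_2^2-\frac{I(U_m;G|F)}{\delta n}.
\]
The supremum of $\Psi$ lies in $[0,1]$. Choose $G_m$ with $\Psi(G_m)\ge\max\{0,\sup\Psi-1/n\}$. Then $I(U_m;G_m|F)\le\delta n$.

Let $V$ be conditionally independent of $G_m$ given $(U_m,F)$, so that $I(U_m;V|F,G_m)\le I(U_m;V|F)$. Comparing $\Psi(G_m,V)$ with $\Psi(G_m)$ gives
\begin{equation}\label{reg}
\|\E[\tilde X_m|F,V]\|_2^2\le\|\E[\tilde X_m|F,G_m,V]\|_2^2\le\frac{I(U_m;V|F)}{\delta n}+\frac1n .
\end{equation}

Fix $l\ne m$ and put $\varrho=\rho_m\rho_l$. Given $F$, generate a Markov chain $V_0=U_m,V_1,\dots,V_j$ with fresh randomness. Its transitions alternate between the law of $U_l$ given $(U_m,F)$ and the law of $U_m$ given $(U_l,F)$. Each consecutive pair then has the conditional law of $(U_m,U_l)$, in one order or the other.

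Let $\mathsf T$ be the self-adjoint operator on $L^2(U_m,F)\oplus L^2(U_l,F)$ that maps each summand into the other by conditional expectation. Put $f_m=\E[\tilde X_m|U_m,F]$, so that $\|f_m\|_2\le1$. Then
\[
|\E\ip{\tilde X_m}{\tilde X_l}|=|\E\ip{f_m}{f_l}|\le\|\mathsf Tf_m\|_2 .
\]
The spectral theorem, Jensen's inequality and the Markov property give
\begin{equation}\label{spec}
\|\mathsf Tf_m\|_2^{2j}\le\|\mathsf T^jf_m\|_2^2=\|\E[\tilde X_m|F,V_j]\|_2^2 .
\end{equation}

It remains to bound $I(V_0;V_j|F)$. Let $\mathsf Q_F$ be the conditional law of $(V_0,V_j)$. Let $\mathsf P$ be the law of the endpoints of the same chain built without conditioning on $F$. Under $\mathsf P$, the coordinate pairs are independent standard Gaussian pairs of correlation $\varrho^j$. By the chain rule and data processing for relative entropy,
\[
\E\,\mathrm{KL}(\mathsf Q_F\|\mathsf P)\le j\,I(U_m,U_l;F)\le jH(F).
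\]
Let $\mathsf P_0$ be the product of the marginals of $\mathsf P$, and let $\imath=\log(d\mathsf P/d\mathsf P_0)$. A Gaussian integral gives $\E_{\mathsf P}e^{\imath}=(1-\varrho^{2j})^{-n}$. Mutual information is at most the relative entropy to any product law. The Donsker--Varadhan inequality therefore gives
\[
I(V_0;V_j|F)\le\E\big[\mathrm{KL}(\mathsf Q_F\|\mathsf P)+\E_{\mathsf Q_F}\imath\big]\le2jH(F)-n\log(1-\varrho^{2j}).
\]
Combining this with (\ref{reg}) and (\ref{spec}),
\[
\limsup_{n\to\infty}|\E\ip{\tilde X_m}{\tilde X_l}|\le\Big(\frac{-\log(1-\varrho^{2j})}{\delta}\Big)^{1/(2j)} .
\]
The variables $G_m$ do not depend on $j$, and the right side tends to $\varrho$ as $j\to\infty$.
\end{IEEEproof}

\section{A List-Decodable Code}

The following is the standard random coding bound for list decoding (cf.\ \cite{zhang}), restricted to regular words.

\begin{lemma}\label{list}
Let $0<r<\frac12\log(1/D')$. There is an $L$ such that, for every $k$ and all large $N$, there are $\lceil e^{rkN}\rceil$ words, each made of $k$ regular frames, with at most $L$ of them in any ball $\{x:\|x-y\|^2\le D'\}$.
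\end{lemma}

\begin{IEEEproof}
Put $n=kN$ and pick $D''$ with $D'<D''<e^{-2r}$. Draw the words independently from the standard Gaussian law, conditioned on regularity of each frame. Their density is at most $(2\pi e)^{-n/2}e^{o(n)}$, so a ball of squared radius $D''$ has probability at most $(D'')^{n/2}e^{o(n)}$.

All words lie in $\{\|x\|\le2\}$. A volumetric net gives $e^{Cn}$ balls of squared radius $D''$, with $C=C(D',D'')$, such that every ball of squared radius $D'$ meeting this set lies in one of them. The probability that one of them holds more than $L$ words is at most
\[
e^{Cn}\big(e^{rn}(D'')^{n/2}e^{o(n)}\big)^{L+1}.
\]
This tends to zero for a constant $L$ depending only on $r$, $D'$ and $D''$.
\end{IEEEproof}

\end{document}
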